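# The sharp parameter range of the exact LQP method for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The Logarithmic-Quadratic Proximal (LQP) method uses a quadratic term of weight $\nu$ and a logarithmic or entropic term of weight $\mu$. We show that the exact method, with step sizes bounded away from zero, converges on all solvable continuous pseudomonotone variational inequalities over the nonnegative orthant if and only if $\mu\le\nu$. For every $\mu>\nu$ we construct a Lipschitz continuous pseudomonotone problem with a unique solution, and a starting point from which the iterates with constant step size are uniquely determined and grow geometrically. The dimension of the example depends on the kernel. More generally, we characterize the convergent kernels in a class containing both standard ones.

**Keywords** Variational inequality · Pseudomonotone operator · Logarithmic-quadratic proximal method · Counterexample

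## 1. Introduction

Let $F:R^n\to R^n$ be continuous. The variational inequality VI$(F,R^n_+)$, or nonlinear complementarity problem, asks for $x^*\in R^n_+$ with

$$F(x^*)^T(x-x^*)\ge 0,\qquad \forall x\in R^n_+ .\tag{1}$$

The interior proximal methods of Auslender, Teboulle and Ben-Tiba [2, 3] are built from a convex kernel $\phi$ through

$$d_\phi(x,x')=\sum_{i=1}^n (x_i')^2\phi(x_i/x_i'),\qquad U(x,x')=\nabla_x d_\phi(x,x').$$

Given $x^0>0$ and step sizes $\beta_k\ge\beta>0$, they compute $x^{k+1}>0$ from

$$\beta_kF(x^{k+1})+U(x^{k+1},x^k)=0.\tag{2}$$

The two kernels of main interest, with $\nu,\mu>0$, are

$$\phi(t)=\tfrac{\nu}{2}(t-1)^2+\mu(t-\log t-1),\tag{3}$$

$$\phi(t)=\tfrac{\nu}{2}(t-1)^2+\mu(t\log t-t+1).\tag{4}$$

The analysis in [2, 3] concerns monotone problems and takes $\nu>\mu$. Silva and Eckstein [10] extended it, for maximal monotone operators, to a wider class of double regularizations. Proximal methods for pseudomonotone operators have been studied in the Euclidean setting [5] and in the Bregman setting [9]. Bnouhachem [4] treated pseudomonotone problems with the kernel (4), $\nu=1$ and $\mu<1$, using an approximate solution of (2) as a predictor. As in [4], we call (2) the LQP method for either kernel.

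The restriction on $\mu$ comes from the inequality

$$(x-v)^TU(x,x')\ge \tfrac{\nu+\mu}{2}\left(\|x-v\|^2-\|x'-v\|^2\right)+\tfrac{\nu-\mu}{2}\|x-x'\|^2,\qquad v\ge0,\tag{5}$$

see [4, Lemma 2.1]. When $\mu>\nu$, it no longer prevents the distance to a solution from increasing. The failure of one estimate does not imply divergence, however, and we know of no published result deciding how far the restriction can be relaxed for pseudomonotone problems.

We prove that it can be relaxed to $\mu\le\nu$ and no further. Convergence for $\mu<\nu$ is the classical argument based on (5), and the borderline case needs one additional step. Our main contribution is a divergent example for every $\mu>\nu$, in a dimension depending on the kernel. The difficulty is to find a single operator that is pseudomonotone on the whole space and generates a prescribed growing sequence. Sums of pseudomonotone operators need not be pseudomonotone, so the operator cannot simply be assembled from pieces.

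Section 2 gives the assumptions and two lemmas. Section 3 constructs the sequence and the direction of the operator. Section 4 completes the example and proves the characterization. Section 5 draws the consequence for the method of [4].

## 2. Preliminaries

**Definition 2.1** An operator $F:R^n\to R^n$ is pseudomonotone if, for all $x,x'\in R^n$,

$$F(x)^T(x'-x)\ge0\ \Rightarrow\ F(x')^T(x'-x)\ge0 .$$

Throughout, $\phi\in C^2(0,\infty)$, $g=\phi'$ and $c=g'(1)$. We assume

$$\phi(1)=g(1)=0,\qquad \nu:=\inf g'>0,\qquad g(0+)=-\infty,\qquad g(t)\le c(t-1).\tag{6}$$

The kernels (3) and (4) satisfy (6) for all $\nu,\mu>0$, with $c=\nu+\mu$.

The components of $U$ are $U_i(x,x')=x_i'g(x_i/x_i')$. Hence $U$ is positively homogeneous of degree one, and

$$U(x,x')=c(x-x')+o(\|x-x'\|)\tag{7}$$

uniformly on compact subsets of $R^n_{++}$. The function $d_\phi(\cdot,x')$ is $\nu$-strongly convex with minimum $0$ at $x'$. Writing $U=U(x,x')$, we therefore have

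$$\tfrac\nu2\|x-x'\|^2\le d_\phi(x,x')\le U^T(x-x'),\qquad \nu\|x-x'\|^2\le U^T(x-x')\le\|U\|^2/\nu.\tag{8}$$

The condition that decides convergence is

$$g(t)\ge\frac c2\left(t-\frac1t\right),\qquad\forall t>0.\tag{9}$$

**Lemma 2.1** *If (9) holds, then for all $x,x'>0$ and $v\ge0$,*

$$(x-v)^TU(x,x')\ge\frac c2\Big(\|x-v\|^2-\|x'-v\|^2+\sum_i\min\{1,v_i/x_i\}(x_i-x_i')^2\Big).$$

*Proof* It suffices to take $n=1$. The numbers $e_1=c(x-x')-U$ and $e_2=xU-\frac c2(x^2-x'^2)$ are nonnegative by (6) and (9). The claim follows from the identities

$$xe_1+e_2=\tfrac c2(x-x')^2,\qquad (x-v)U=\tfrac c2\left((x-v)^2-(x'-v)^2\right)+ve_1+e_2.\qquad\square$$

The next criterion is standard; see [8].

**Lemma 2.2** *Let $H$ be a $C^1$ operator on an open convex set. Suppose that $v^TH'(x)v>0$ whenever $v\ne0$ and $H(x)^Tv=0$. Then for $x\ne x'$,*

$$H(x)^T(x'-x)\ge0\ \Rightarrow\ H(x')^T(x'-x)>0.\tag{10}$$

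*Proof* The function $t\mapsto H(x+t(x'-x))^T(x'-x)$ has a positive derivative at each of its zeros. If it is nonnegative at $0$, it is therefore positive on $(0,1]$. □

## 3. The proposed counterexample

In this section we assume that (9) fails. We first find a finite chain of steps that moves a vector from one coordinate axis almost onto the next and increases its length.

**Lemma 3.1** *There is a constant $\Gamma$, depending only on $\phi$, with the following property. For every $r_0\in(1,2)$ there are $r\in(1,r_0)$, $b>0$, $\delta\in(0,1]$ and points $P^1,\dots,P^N\in R^2_{++}$, with $1>P^1_1>\dots>P^N_1$ and $P^N=(b,r)$, such that the following holds. For any $P^0=(1,e)$ with $0<e<P^1_2$, put*

$$u^l=U(P^l,P^{l-1}),\qquad\sigma_l=-(u^l)^TP^l,\qquad 1\le l\le N.$$

*Then*

(a) *$\sigma_l\ge\delta$ and $\|u^l\|\le1/\delta$;*

(b) *$(u^l)^T(Q-P^l)\ge\delta\sigma_l$ if $Q=P^{j}$ with $j>l$, or if $Q\in\{b\}\times[0,rP^1_1]$;*

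(c) *$(u^l)^T(P^l-P^{l-1})\le\Gamma\max_j\sigma_j$.*

*Proof* Take $t>0$ and $\tau$ with $tg(t)/c<\tau<(t^2-1)/2$. Then $t\neq1$, and $\tau$ has the sign of $t-1$. For $A=(\alpha,1)$ and $B=(t\alpha,1-\tau\alpha^2)$ we have, as $\alpha\downarrow0$,

$$U(B,A)^TB=(tg(t)-c\tau)\alpha^2+o(\alpha^2),\qquad \|B\|^2-\|A\|^2=(t^2-1-2\tau)\alpha^2+o(\alpha^2).$$

Fix a small $\alpha$, independently of $r_0$. After exchanging the coordinates if necessary and rescaling, we obtain $A,B>0$ with

$$B_1<A_1,\quad B_2>A_2,\quad U(B,A)^TB<0,\quad\|A\|<1<\|B\|<r_0.$$

Choose $p\in(\|A\|,1)$. Consider the ellipse through $(p,0)$ and $A$ whose axes are the coordinate axes. Its vertical semi-axis is smaller than $p$. Along it, counterclockwise in the open quadrant, the first coordinate and the norm have negative derivatives and the second coordinate increases.

Choose $P^1$ on this ellipse, before $A$ and so close to $(p,0)$ that $P^1_1g(P^1_1)+c(P^1_2)^2<0$. By (6), for every $e$ the vector $u^1$ lies on the compact segment $\{g(P^1_1)\}\times[0,cP^1_2]$. Subdivide the arc from $P^1$ to $A$ finely, and then append $B$. By (7), all steps so far satisfy

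$$u^l_1<0\le u^l_2,\qquad\sigma_l>0.\tag{11}$$

For small $b>0$, continue from $B$ counterclockwise along the circle with centre $(2b,0)$ until the first coordinate equals $b$. Call the endpoint $(b,r)$. Since $r\to\|B\|$ as $b\to0$, we may assume that $1<r<r_0$ and that the second coordinate is at least $B_2$ on this arc.

For the steps in (11), $(u^l)^T(Q-P^l)>0$ for every later point $Q$ of the chain, because $Q_1<P^l_1$ and $Q_2\ge P^l_2$. If $Q=(b,Q_2)$ with $Q_2\ge0$, the same expression is at least $bu^l_1+\sigma_l$, which is positive for small $b$. Fix such a $b$.

Let $P$ lie on the circular arc and let $V$ be the forward unit tangent there. The angle between $V$ and a chord from $P$ to a later point is half the central angle, so it is uniformly less than $\pi/2$. Now let $Q=0$ or $Q\in\{b\}\times[0,rP^1_1]$. The polar angle of $Q$ about $(2b,0)$ exceeds that of $(b,r)$ and is at most $\pi$. Thus $V^T(Q-P)>0$, uniformly by compactness. By (7), a fine subdivision of the arc preserves these strict inequalities with $u^l$ in place of $V$.

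Compactness now gives (a) and (b) for some $\delta$ independent of $e$. In (c), the left side is at most $|g(A_1)|+c$ for the first step and may be assumed at most $1$ for the subdivision steps. The pair $(A,B)$ is a rescaling of a fixed pair with $1<\|B\|<2$. Hence $A_1$ and $-U(B,A)^TB$ are bounded away from zero, and $U(B,A)^T(B-A)$ is bounded above, independently of $r_0$. This proves (c). □

The function $\psi(t)=g(t)/t$ is strictly increasing near $1$, vanishes at $1$, and is at least $\nu(1-1/t)$ for $t\ge1$. Hence there is $\kappa\in(0,1]$ such that

$$\psi(t)<\inf_{t''\ge t'}\psi(t'')\qquad\text{whenever } 1\le t\le1+\kappa\text{ and }t<t'.\tag{12}$$

We fix a chain from Lemma 3.1 with $r$ so close to $1$ that

$$(8\Gamma+1)g(r)\le\nu\kappa^2/2.\tag{13}$$

This choice serves only to make the iterates unique.

Two parameters remain: a number $\varepsilon\in(0,\frac12]$, and an integer $m\ge3$ with $br^{1-m}<P^1_2$. **From now on, $C$ denotes positive constants depending only on $\phi$ and the fixed chain, and not on $\varepsilon$, $m$ or $k$.** Put $n=m+1$ and $\theta=1-\varepsilon\delta/4$. We write points of $R^n$ as $x=(z,y)\in R\times R^m$, and set $e_0=(1,0)$. Let $S(y_1,\dots,y_m)=(y_m,y_1,\dots,y_{m-1})$.

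**Lemma 3.2** *There are points $x^k=z_k(1,w^k)>0$ and vectors $a^k\in R^m$, $k\in\mathbb Z$, such that*

$$z_{k+N}=rz_k,\quad w^{k+N}=Sw^k,\quad a^{k+N}=Sa^k,\quad\|w^k\|_1+\|a^k\|_1\le C,\tag{14}$$

$$U(x^k,x^{k-1})=\pi_kz_k(\theta,-a^k),\qquad1/C\le\pi_k\le C,\tag{15}$$

$$(a^k)^Tw^k=1,\qquad(a^k)^Tw^j\le1-\delta\quad\text{for }k<j\le k+(m-2)N,\tag{16}$$

$$d_\phi(x^k,x^{k-1})\le\tfrac\nu2\kappa^2z_{k-1}^2.\tag{17}$$

*Moreover, $\log(z_k/z_{k-1})\ge h$ for some $h>0$ independent of $\varepsilon$, $m$ and $k$.*

*Proof* Take $P^0=(1,br^{1-m})$ and

$$y^l=(P^l_1,P^l_2,br^{2-m},br^{3-m},\dots,br^{-1}),\qquad0\le l\le N.$$

Since $y^N=rSy^0$, the rule $y^{k+N}=rSy^k$ extends this sequence to all integers. Put $u^k=U(y^k,y^{k-1})$ and $\sigma_k=-(u^k)^Ty^k$. For $1\le k\le N$ these are the quantities of Lemma 3.1, with $u^k$ padded by zeros. For $N<j\le(m-1)N$, the first two coordinates of $y^j$ lie in $\{b\}\times[0,rP^1_1]$. Lemma 3.1(b) and the shift symmetry give

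$$-(u^k)^Ty^j\le(1-\delta)\sigma_k,\qquad k<j\le k+(m-2)N.\tag{18}$$

Given $z_0>0$, define $z_0<z_1<\dots<z_N$ by

$$z_kz_{k-1}g(z_k/z_{k-1})=\theta\sigma_k.\tag{19}$$

This is possible because $tg(t)$ increases from $0$ to $\infty$ on $[1,\infty)$. The ratio $z_N/z_0$ is continuous in $z_0$. It tends to $\infty$ as $z_0\to0$ and to $1$ as $z_0\to\infty$. Choose $z_0$ with $z_N=rz_0$ and set $z_{k+N}=rz_k$. Then (19) holds for all $k$.

All ratios $z_k/z_{k-1}$ lie in $(1,r]$, and one in each period is at least $r^{1/N}$. Thus (19) and Lemma 3.1(a) give $1/C\le z_l\le C$ for $0\le l\le N$. Using (19) again bounds all the ratios away from $1$, which gives $h$.

Set $x^k=(z_k,y^k)$, $w^k=y^k/z_k$, $a^k=-z_ku^k/\sigma_k$ and $\pi_k=\sigma_k/z_k^2$. The bound in (14) follows by summing a geometric series. Equation (15) follows from (19), and (16) follows from (18) and $z_j>z_k$.

Finally, for $1\le j,k\le N$, (19) gives $\sigma_j\le8g(r)z_{k-1}^2$. By (8) and Lemma 3.1(c), $d_\phi(x^k,x^{k-1})\le(8\Gamma+1)g(r)z_{k-1}^2$. Now (13) gives (17). □

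By (16), each step determines a half-space containing many subsequent iterates. For finite data of this kind one can build a convex function in the manner of Afriat [1]. Our sequence eventually reuses each coordinate, so old half-spaces must be removed. We introduce each of them quickly and remove it slowly.

Put $s_k=\log z_k$ and $p^k=(1,w^k)$. Fix $E\le C$ such that $\omega_k:=E-\|p^k\|^4\ge1$ for all $k$, and define

$$q^k=\omega_k^{-1}\left[E\,(1-1/\delta,\ a^k/\delta)-\|p^k\|^2p^k\right].$$

By (16),

$$(q^k)^Tp^k=1,\qquad(q^k)^Tp^j<0\quad\text{for }k<j\le k+(m-2)N.\tag{20}$$

Let $T=(m-2)\log r$. Choose a smooth function $\chi$ that vanishes outside $(-h,T)$ and satisfies $\chi(0)=1$, $0\le\chi'\le2/h$ on $[-h,0]$, and $-2/T\le\chi'\le0$ on $[0,T]$. For $s\in R$ and $x=(z,y)$ with $z>0$, set

$$W(s,x)=\|x\|^4+\sum_{k\in\mathbb Z}\chi(s-s_k)\,\omega_k\big((q^k)^Tx\big)_+^4,\qquad\Phi=\log W,$$

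where $t_+=\max\{t,0\}$. The function $W$ is convex and positively homogeneous of degree four in $x$. Gradients of $W$ and $\Phi$ are taken in $x$ with $s$ fixed.

**Lemma 3.3** *Let $m$ be sufficiently large in terms of $\varepsilon$, and put $\Delta=\varepsilon+\partial_s\Phi$. For $\|x\|=1$ and $z>0$,*

$$1\le W\le C,\qquad\|\nabla W\|\le C,\qquad4I\preceq\nabla^2W\preceq CI,\tag{21}$$

$$\Delta\ge\varepsilon/2,\qquad\|\nabla\partial_s\Phi\|\le C\Delta^{3/4}.\tag{22}$$

*Proof* For fixed $s$, the nonzero terms of $W$ lie among $mN$ consecutive indices. The first component of $q^k$ is negative. Its remaining part $\hat q^k$ satisfies $\|\hat q^k\|_1\le C$ and $\hat q^{k+N}=S\hat q^k$. Young's inequality for cyclic convolution gives, over these indices,

$$\sum_k\big((q^k)^Tx\big)_+^2\le\sum_k\big((\hat q^k)^Ty\big)^2\le\sum_{l=1}^N\|\hat q^l\|_1^2\,\|y\|^2\le C.\tag{23}$$

Since $\|q^k\|\le C$, this proves (21).

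Write $\partial_sW=W_+-W_-$, separating the terms according to the sign of $\chi'$. At most one term contributes to $W_+$, because the $s_k$ are $h$-separated. Hence $W_+\le C$ and $\|\nabla W_+\|\le CW_+^{3/4}$. By (23), $W_-+\|\nabla W_-\|\le C/T$, which is at most $\varepsilon/2$ for large $m$. Therefore

$$\Delta\ge\varepsilon/2+W_+/C,\qquad\|\nabla\partial_s\Phi\|\le C(W_+^{3/4}+\varepsilon),$$

and (22) follows. □

By (22) and homogeneity, the equation

$$\Phi(s,x)+\varepsilon s=(4+\varepsilon)\log z+\log E\tag{24}$$

has a unique solution $s=s(x)$, which is $C^1$ on $\{z>0\}$. Put $M=r^m$ and define, for $x\ne0$,

$$G(x)=\begin{cases}z\nabla\Phi(s(x),x)-(4-\varepsilon)e_0,&z>0,\\-(4-\varepsilon)e_0,&z\le0.\end{cases}\tag{25}$$

**Theorem 3.1** *Let $\varepsilon$ be sufficiently small and let $m$ be as in Lemma 3.3. Then $G$ is locally Lipschitz on $R^n\setminus\{0\}$, $\|G\|\le C$ and $G(Mx)=G(x)$. On $\{z>0\}$ it satisfies (10) and $G(x)^Tx=\varepsilon z$. Furthermore,*

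$$G(x^k)=\tfrac4\delta(-\theta,a^k),\qquad k\in\mathbb Z.\tag{26}$$

*Proof* By (20) and the support of $\chi$, only the $k$th term of the sum in $W$ is active at $(s_k,p^k)$. Thus

$$W(s_k,p^k)=E,\qquad\nabla W(s_k,p^k)=4E\,(1-1/\delta,\ a^k/\delta).\tag{27}$$

Consequently $s(x^k)=s_k$, and (26) follows.

Homogeneity gives

$$\nabla\Phi^Tx=4,\qquad\nabla^2\Phi\,x=-\nabla\Phi,\qquad(\nabla\partial_s\Phi)^Tx=0.\tag{28}$$

In particular $G(x)^Tx=\varepsilon z$. Since $W$ has period $\log M$ in $s$, we have $s(Mx)=s(x)+\log M$ and $G(Mx)=G(x)$. Differentiating (24) gives

$$\Delta\,\nabla s=(4+\varepsilon)e_0/z-\nabla\Phi.\tag{29}$$

By (21), $\|z\nabla\Phi\|\le Cz/\|x\|$. Thus $G$ is bounded, and it is continuous across $z=0$ away from the origin. By (21), (22) and (29), $\|G'(x)\|\le C/(\varepsilon\|x\|)$ for $z>0$. Hence $G$ is locally Lipschitz.

To prove (10), we apply Lemma 2.2 to $H=G/z$. Let $v\ne0$ satisfy $H(x)^Tv=0$. Write $v=\alpha x+\xi$, where $\xi$ has first component zero. By (28) and (29),

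$$\nabla\Phi^T\xi=-\varepsilon\alpha,\qquad\nabla s^Tv=2\varepsilon\alpha/\Delta.$$

Using (28) and $\nabla^2\Phi=\nabla^2W/W-\nabla\Phi\nabla\Phi^T$, we obtain

$$\begin{aligned}v^TH'(x)v&=v^T\nabla^2\Phi\,v+(4-\varepsilon)\alpha^2+\big((\nabla\partial_s\Phi)^Tv\big)(\nabla s^Tv)\\&=\varepsilon(1-\varepsilon)\alpha^2+\frac{\xi^T\nabla^2W\,\xi}{W}+\frac{2\varepsilon\alpha}{\Delta}(\nabla\partial_s\Phi)^T\xi .\end{aligned}$$

Lemma 3.3 now yields

$$v^TH'(x)v\ge\frac\varepsilon2\alpha^2+\frac{\|\xi\|^2}{C\|x\|^2}-C\varepsilon^{3/4}|\alpha|\frac{\|\xi\|}{\|x\|}.\tag{30}$$

The right side is a positive definite form in $|\alpha|$ and $\|\xi\|/\|x\|$ once $C^2\varepsilon^{3/2}<2\varepsilon/C$. This holds for small $\varepsilon$, since $C$ is independent of $\varepsilon$ and $m$. □

*Remark 3.1* The coefficients $4+\varepsilon$ in (24) and $4-\varepsilon$ in (25) have different roles. The first lets $s$ advance as the iterates grow, and the second makes $G(x)^Tx$ positive. Their mismatch produces the cross term in (30), which is harmless if its coefficient is $o(\varepsilon^{1/2})$. The fourth powers in $W$ achieve this through (22), an estimate in the spirit of Glaeser's inequality [6].

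## 4. Convergence analysis

By (15) and (26), $G(x^k)$ has the direction required by (2), and only its length remains to be chosen. For a pseudomonotone operator, (2) may have several solutions. We choose the length so that this does not happen along our sequence.

**Lemma 4.1** *In the setting of Theorem 3.1, if $\varepsilon$ is sufficiently small, there is a locally Lipschitz function $f:R^n\setminus\{0\}\to(0,\infty)$ with $f(Mx)=Mf(x)$ such that, for every $k$, the only positive solution of*

$$f(x)G(x)+U(x,x^{k-1})=0\tag{31}$$

*is $x^k$.*

*Proof* For $x>0$ put

$$D_k(x)=d_\phi(x,x^{k-1}),\quad U_k=\nabla D_k,\quad\rho_k=D_k(x^k),\quad\lambda_k=\|U_k\|/\|G\|,$$

$$Z_k=\{x>0:U_k(x)=-\lambda_k(x)G(x)\},\qquad B_k=\{x\in Z_k:D_k(x)\le\rho_k\}.$$

The solutions of (31) are the points of $Z_k$ where $f=\lambda_k$. By (15) and (26), $x^k\in Z_k$. Convexity of $D_k$ gives

$$x\in Z_k,\quad D_k(x')\le D_k(x)\ \Rightarrow\ G(x)^T(x'-x)\ge0.\tag{32}$$

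Together with (10), this shows that $x^k$ is the only point of $Z_k$ with $D_k=\rho_k$. It therefore suffices to arrange that

$$\operatorname{sign}(f-\lambda_k)=\operatorname{sign}(\rho_k-D_k)\quad\text{on }Z_k,\text{ for all }k.\tag{33}$$

**Step 1. Location of $B_k$.** Let $x=(z,y)\in B_k$. By (8) and (17),

$$\|x-x^{k-1}\|\le\kappa z_{k-1}.\tag{34}$$

Strong convexity of $D_k$ at $x^k$, together with (15), gives

$$(a^k)^Ty-\theta z\ge\|x-x^k\|^2/(Cz_k).\tag{35}$$

In particular $\|y\|\ge z/C$. The first components of the $q^j$ are negative, so $\partial_zW\le4z\|x\|^2$. For small $\varepsilon$, the first component of $G$ therefore satisfies

$$G_0(x)\le4z^2/\|x\|^2-4+\varepsilon\le-1/C.$$

At any point of $Z_j$ where $G_0<0$, the first component of the defining equation gives

$$z\ge z_{j-1},\qquad\lambda_j(x)=z\,\psi(z/z_{j-1})/|G_0(x)|.\tag{36}$$

Hence $\lambda_k$ and $U_k$ are bounded on $B_k$. Since $g(0+)=-\infty$, the set $B_k$ is a compact subset of $R^n_{++}$. Also $z_{k-1}\le\|x\|\le Cz_{k-1}$ on $B_k$, so these sets form a locally finite family in $R^n\setminus\{0\}$.

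**Step 2. If $x\in B_k\cap Z_j$ and $j>k$, then $D_j(x)<\rho_j$.** Put $p=x/z$ and $s=s(x)$. Apply (32) on $Z_j$ with $x'=x^{j-1}$. By (25), (28) and (36),

$$\nabla\Phi(s,p)^T(p^{j-1}-p)\ge\varepsilon(z/z_{j-1}-1)\ge0.$$

Convexity gives $W(s,p^{j-1})\ge W(s,p)$. Equation (24) can be written as

$$\Phi(s,p)+\varepsilon s=\varepsilon\log z+\log E,$$

and its left side increases in $s$. Comparing with the same equation for $x^{j-1}$, we get $s\ge s_{j-1}\ge s_k$. Consequently, by (34),

$$W(s_k,p)\le E(z/z_k)^\varepsilon\le E(1+\varepsilon).$$

On the other hand, (27) and convexity give

$$W(s_k,p)\ge E\left[1+\tfrac4\delta\left((a^k)^Ty/z-1\right)\right].$$

Combining these bounds with (35), we obtain $\|x-x^k\|\le C\sqrt\varepsilon\,z_k$. For small $\varepsilon$ this implies $z<z_{k+1}$, so $j=k+1$ by (36).

Suppose that $D_{k+1}(x)\ge\rho_{k+1}$. Then (32) and (10) give $G(x^{k+1})^T(x^{k+1}-x)\ge0$. Using (8) and (15), we arrive at

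$$0\ge U_{k+1}(x^{k+1})^T(x^{k+1}-x)\ge\nu(z_{k+1}-z_k)^2-C\sqrt\varepsilon\,z_k^2.$$

This is impossible for small $\varepsilon$.

**Step 3. Local choice of $f$.** Fix $\bar x\ne0$. Suppose first that $\bar x$ lies in no $B_k$. Then, near $\bar x$, every point of every $Z_j$ has $D_j>\rho_j\ge z_j^2/C$. At such a point (8) gives $\|U_j\|\ge z_j/C$ and $\|U_j\|\ge\nu\|x-x^{j-1}\|$. Hence $\lambda_j(x)\ge\|x\|/C$, and a small positive constant satisfies (33) near $\bar x$.

Otherwise, let $k$ be the smallest index with $\bar x\in B_k$. On a sufficiently small neighbourhood of $\bar x$, the following hold.

* For $j<k$, the points of $Z_j$ have $D_j>\rho_j$. By (12), (34) and (36), they also have $\lambda_j\ge\lambda_k(\bar x)+\eta_0$, with $\eta_0>0$ independent of $j$.
* By (36), only finitely many $Z_j$ with $j>k$ meet the neighbourhood, and we may assume that each of them contains $\bar x$. For these, $D_j<\rho_j$ by Step 2, and $\lambda_j(\bar x)<\lambda_k(\bar x)$ by (12) and (36).

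Thus, for small $\eta>0$, the function $\lambda_k+\eta(\rho_k-D_k)$ is positive, Lipschitz and satisfies (33) near $\bar x$.

**Step 4. Gluing.** Condition (33) is preserved by pointwise convex combinations. It is also preserved by $f\mapsto Mf(\cdot/M)$, because $x^{k+mN}=Mx^k$ and $G(Mx)=G(x)$. A smooth partition of unity on the compact quotient of $R^n\setminus\{0\}$ by $x\mapsto Mx$ combines the local choices into the required $f$. □

**Theorem 4.1** *Let $\phi$ satisfy (6) but not (9), and let $\beta>0$. There are a dimension $n$, a globally Lipschitz pseudomonotone operator $F:R^n\to R^n$ and a point $x^0>0$ such that:*

(a) *the only solution of VI$(F,R^n_+)$ is $0$;*

(b) *starting from $x^0$ with $\beta_k\equiv\beta$, each equation (2) has exactly one positive solution;*

(c) *for some $N\ge1$ and $r>1$, the iterates satisfy $\|x^{k+N}\|=r\|x^k\|$ for all $k\ge0$.*

*Proof* Choose $\varepsilon$ small enough for Theorem 3.1 and Lemma 4.1, and then choose $m$ as in Lemma 3.3. Put $F=fG/\beta$ and $F(0)=0$. This operator is locally Lipschitz away from $0$ and satisfies $F(Mx)=MF(x)$, so it is globally Lipschitz.

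Let $x=(z,y)$ and $x'=(z',y')$ satisfy $F(x)^T(x'-x)\ge0$. We check that $F(x')^T(x'-x)\ge0$.

* If $x=0$, this follows from $F(x')^Tx'\ge0$, which holds everywhere.
* If $z,z'>0$, it follows from Theorem 3.1.
* In the remaining cases $z'\le\min\{z,0\}$. This is clear if $z>0$, and it follows from the premise and (25) if $z\le0$ and $x\ne0$. Then $F(x')$ is a nonpositive multiple of $e_0$, and the conclusion follows.

Hence $F$ is pseudomonotone.

A solution of (1) satisfies $F(x)\ge0$ and $F(x)^Tx=0$. The second condition fails for $z>0$, and the first fails for $z=0$, $x\ne0$. This proves (a). Statement (b) is Lemma 4.1, and (c) follows from (14). □

We can now prove the characterization.

**Theorem 4.2** *For a kernel satisfying (6), the following are equivalent.*

(a) *Inequality (9) holds.*

(b) *For every $n$ and every continuous pseudomonotone $F$ such that VI$(F,R^n_+)$ is solvable, every positive sequence satisfying (2) with $\inf\beta_k>0$ converges to a solution.*

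(c) *All sequences in (b) are bounded.*

*Proof* Clearly (b) implies (c), and (c) implies (a) by Theorem 4.1. Assume (a).

Suppose that $v\ge0$ satisfies $F(x^{k+1})^T(x^{k+1}-v)\ge0$. Then (2) and Lemma 2.1 give

$$\|x^{k+1}-v\|^2+\sum_i\min\{1,v_i/x_i^{k+1}\}(x_i^{k+1}-x_i^k)^2\le\|x^k-v\|^2.\tag{37}$$

By pseudomonotonicity this applies to every solution $v$, so $\{x^k\}$ is bounded.

Let $I$ be the set of indices $i$ for which $x_i^{k+1}-x_i^k$ does not tend to $0$. Let $K_j$ be the closed convex hull of $\{x^k:k\ge j\}$. A variational inequality with a continuous operator on a nonempty compact convex set has a solution [7]. Let $v$ solve the one for $F$ on $K_j$. By pseudomonotonicity, (37) holds for this $v$ and all $k\ge j$. Summing shows that $v_i=0$ for $i\in I$. Since $v\in K_j$,

$$\inf_{k\ge j}\sum_{i\in I}x_i^k=0\qquad\text{for every }j.$$

Hence some subsequence $x^{k_l+1}$ converges to a point $\bar x$ with $\bar x_i=0$ for $i\in I$.

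Along this subsequence, $(x_i^{k_l+1}-x_i^{k_l})_+\to0$ for every $i$. By (2) and (6),

$$\beta_kF_i(x^{k+1})\ge-c(x_i^{k+1}-x_i^k),$$

so $F(\bar x)\ge0$. If $\bar x_i>0$, then $i\notin I$ and $x_i^{k_l+1}/x_i^{k_l}\to1$, so (2) gives $F_i(\bar x)=0$. Thus $\bar x$ is a solution. Taking $v=\bar x$ in (37) shows that the whole sequence converges to it. □

*Remark 4.1* Under (9), equation (2) always has a solution for the problems in (b). Indeed, $U(\cdot,x^k)$ is a homeomorphism of $R^n_{++}$ onto $R^n$. By Lemma 2.1, the fixed points of $x\mapsto U(\cdot,x^k)^{-1}(-\lambda F(x))$, $0\le\lambda\le\beta_k$, lie in a fixed ball. Homotopy invariance of the Brouwer degree gives a fixed point for $\lambda=\beta_k$.

**Corollary 4.1** *For each of the kernels (3) and (4), statement (b) of Theorem 4.2 holds if and only if $\mu\le\nu$. For every $\mu>\nu$, the conclusions of Theorem 4.1 hold.*

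*Proof* For (3),

$$g(t)-\frac c2\left(t-\frac1t\right)=\frac{(\nu-\mu)(t-1)^2}{2t}.$$

For (4), the left side is at least this quantity, since $\log t\ge1-1/t$. It also equals $\frac{\nu-\mu}2t+O(\log t)$ as $t\to\infty$. In both cases (9) is equivalent to $\mu\le\nu$. □

## 5. Comparison with the prediction–correction method

The method of [4] uses the kernel (4) with $\nu=1$. It computes a predictor $\tilde x^k$ that solves (2) up to an error $\xi^k$ with $\|\xi^k\|\le\eta\|x^k-\tilde x^k\|$, $\eta<1$. It then sets

$$x^{k+1}=a_1x^k+(1-a_1)P_{R^n_+}\Big[x^k-\frac{\alpha_k\beta_k}{1+\mu}F(\tilde x^k)\Big].$$

We take $0<a_1<1$, so that the iterates stay positive.

Although [4] assumes $\mu<1$, this corrected method does not need that assumption. Lemmas 2.1, 3.1 and 4.2 and Theorem 3.1 of [4] are proved without it. In the notation of that paper, the bounds

$$\varphi_k\ge\frac{1-\eta}{1+\mu}\|x^k-\tilde x^k\|^2,\qquad\|d^k\|\le2\|x^k-\tilde x^k\|$$

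hold for every $\mu>0$. They give its contraction inequality (39) with a positive constant, and its convergence proof then applies unchanged.

Corollary 4.1 therefore identifies the role of the correction. When the predictors are exact, it can be omitted on the whole pseudomonotone class precisely when $\mu\le1$. For each $\mu>1$, the corrected method converges on our example while the uncorrected method diverges. Our sequence has zero error at every step. Thus no accuracy criterion that accepts exact steps, whether relative as in [4] or summable as in [2], can replace the correction.

## 6. Concluding remarks

For kernels satisfying (6), the exact LQP method converges on all solvable continuous pseudomonotone problems exactly when the scalar inequality (9) holds. For the two standard kernels, the threshold is $\mu=\nu$, where the last term of (5) changes sign. Beyond it even boundedness fails, with a Lipschitz operator, a unique solution, a constant step size and uniquely determined iterates. The dimension of the example depends on the kernel, and we have not estimated it. We make no claim about the threshold in a fixed dimension or for the smaller class of monotone operators.
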